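\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{^\top}
\newcommand{\OP}{\overline{P}}
\newcommand{\ha}{\widehat{\alpha}}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\I}{\mathcal I}
\newcommand{\G}{\mathcal G}
\newcommand{\Tr}{\mathrm{Tr}}

\title{On Stochastic Sensor Scheduling: Short Proofs of the MMSE
Estimator and the Equal-Rank Greedy Queue Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the stochastic event-based schedule of Han, Wu, Mo and Xie, in
which sensors running steady-state Kalman filters on independent, unstable,
linear Gaussian processes share one channel. Their main theorem gives the
minimum mean squared error (MMSE) estimator in closed form. We prove it by a
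one-step induction that uses a single property of the local filter: its error
is independent of its measurements. No innovation sequence and no expansion
over the time since the last transmission is needed. We also give a short
proof of their rule for the greedy schedule, which says that when the
triggering covariances have equal rank, a priority queue is optimal exactly
when it lists their traces in nonincreasing order. This rule comes down to the
sign of one first derivative. Under the same rank condition, the proof gives
the optimal greedy triggering parameters explicitly.
\end{abstract}

\section{Introduction}
When several sensors report to a remote estimator over one link, most of them
must stay silent at each time. An event-based schedule makes silence
informative, since a sensor withholds its packet mainly when it has little to
report. Two questions follow: what the estimator should infer from silence,
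and which sensor should be offered the link first. This note gives short
proofs of the answers obtained by Han, Wu, Mo and Xie \cite{source}.

For a single process, Han et al.\ \cite{han2015} showed that a randomized
trigger of Gaussian shape keeps the conditional law of the state Gaussian.
Their sensor sends raw measurements, and their proof is an induction that
completes the square in the joint density of state and measurement with a
block inversion lemma. Weerakkody et al.\ \cite{weerakkody} treated several
sensors observing one process. Stochastic schedules for a sensor that sends
its local estimate were studied by Wu et al.\ \cite{wu2014} and later by
Demirel et al.\ \cite{demirel}. The analysis in \cite{demirel} first shows
that the local innovations are independent and then accumulates them from the
last transmission onward.

The schedule of \cite{source} handles many processes by combining such
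triggers with a priority queue. The main result there
\cite[Theorem~1]{source} is the MMSE estimator. Its proof also expands the
error in innovations, relying on a four-part lemma that is partly quoted from
earlier work. The estimator is then used to find the best queue for the greedy
schedule under an equal-rank condition \cite[Theorem~4]{source}. That proof,
by far the longest in \cite{source}, swaps two neighbors while fixing the
product of their silence probabilities. The resulting minimizers are known
only implicitly, a second derivative must be signed term by term, and the last
pair of sensors needs a separate analysis.

In this note we prove both theorems, using no result of \cite{source}. The
contributions are the following. (1) We derive the estimator without
innovations. We remove the independent local error from the prediction error,
observe that silence rescales what remains, and add the local error back.
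Conditioning on the data of all other sensors disposes of the coupling through
the channel. (2) For equal ranks, we prove both directions of the queue rule
by writing the gain of a queue as a composition of explicit scalar maps. Two
such maps are compared by one application of the chain rule. (3) For equal
ranks, we obtain the optimal greedy parameters from a backward recursion,
where \cite{source} uses signomial programming.

Several ingredients are borrowed. Induction on the conditional law and the
product of Gaussians in Lemma~\ref{lem:silence} go back to \cite{han2015}; the
lemma is a special case of \cite[Lemma~2]{source}, reproved here. Backward
induction and adjacent swaps are standard, and swaps already appear in
\cite{source}. Finally, the queue problem turns out to be an order-selection
problem in optimal stopping. For rank two it is the problem of ordering
uniform variables on intervals $[0,c_i]$, which Hill and Hordijk \cite{hill}
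solved (see the account in \cite{agrawal} and Remark~\ref{rem:stopping}).

\textit{Notations}: $\Tr[X]$ and $X^\dagger$ are the trace and the
Moore--Penrose inverse of $X$, and $X\ge Y$ means that $X-Y$ is positive
semidefinite. $\N(x,X)$ is the Gaussian law with mean $x$ and possibly
singular covariance $X$. Information sets are $\sigma$-fields, and
$\mathcal A\vee\mathcal B$ is the one generated by $\mathcal A$ and
$\mathcal B$. Statements about conditional laws hold almost surely.

\section{Problem Setup}\label{sec:setup}
\subsection{System Model}
The model is that of \cite{source}. For $i\in\mathcal S:=\{1,\dots,n\}$,
sensor $s_i$ observes the system
\begin{align*}
x_i(k+1)&=A_ix_i(k)+\omega_i(k),\\
y_i(k)&=C_ix_i(k)+\nu_i(k).
\end{align*}
All the vectors $x_i(0)$, $\omega_i(k)$, $\nu_i(k)$ are independent, Gaussian
and of mean zero. The noises have covariances $Q_i>0$ and $R_i>0$. The pair
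$(A_i,C_i)$ is detectable, and $A_i$ has an eigenvalue of modulus at least
one. Write
\[
h_i(X):=A_iXA_i\T+Q_i .
\]
The local estimate of $s_i$ and its error are
\begin{align*}
z_i(k)&:=\E[x_i(k)\mid y_i(0),\dots,y_i(k)],\\
e_i(k)&:=x_i(k)-z_i(k).
\end{align*}
The local filters are in steady state, so $e_i(k)\sim\N(0,\OP_i)$ for a
constant matrix $\OP_i$.

\subsection{Remote Estimator}
Let $\gamma_i(k)=1$ if $s_i$ sends $z_i(k)$ at time $k\ge1$, and
$\gamma_i(k)=0$ if not. The initial information $\I(0)$ is generated by a
fixed, possibly empty, subset of the $z_i(0)$. Afterwards,
\[
\I(k):=\I(k-1)\vee
\sigma\big(\gamma_i(k),\gamma_i(k)z_i(k):i\in\mathcal S\big).
\]
The MMSE estimate $\hat x_i(k)$ and its error covariance $P_i(k)$ are the mean
and covariance of $x_i(k)$ given $\I(k)$. The trigger acts on the following
difference, whose second moment we call the triggering covariance:
\begin{align*}
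\epsilon_i(k)&:=z_i(k)-A_i\hat x_i(k-1),\\
\Sigma_i(k)&:=\E[\epsilon_i(k)\epsilon_i(k)\T\mid\I(k-1)].
\end{align*}

\subsection{Stochastic Event-based Sensor Schedule}
Before time $k$ the estimator announces a queue $q(k)$, that is, an ordering
of the sensors, and parameters $\alpha_i(k)\in[0,\infty]$. These may be any
$\I(k-1)$-measurable quantities. For $0<\alpha<\infty$ put
\[
\phi(\epsilon,\Sigma,\alpha):=
\exp\Big(-\frac{\epsilon\T\Sigma^\dagger\epsilon}{2\alpha}\Big),
\qquad \ha:=\frac{\alpha}{1+\alpha}.
\]
Set $\phi=\ha=0$ for $\alpha=0$ (always send) and $\phi=\ha=1$ for
$\alpha=\infty$ (never send). Let the $\xi_i(k)$ be uniform on $(0,1)$,
independent of one another and of the systems. Define $\eta_i(k)\in\{0,1\}$ by
\begin{equation}\label{eq:trigger}
\eta_i(k)=0\iff
\xi_i(k)\le\phi\big(\epsilon_i(k),\Sigma_i(k),\alpha_i(k)\big).
\end{equation}
Let $\mu_i(k)=1$ if no sensor ahead of $s_i$ in $q(k)$ transmits, and
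$\mu_i(k)=0$ otherwise. The schedule is
\begin{equation}\label{eq:schedule}
\gamma_i(k)=\mu_i(k)\eta_i(k).
\end{equation}
The last sensor in the queue transmits whenever it finds the channel free. We
express this by giving it the parameter $\alpha_i(k)=0$.

\section{Optimal Filtering}\label{sec:filter}
We first show that the silence of a trigger multiplies the covariance of its
input by $\ha$.

\begin{lemma}\label{lem:silence}
Let $\epsilon\sim\N(0,\Sigma)$ with $\Sigma$ of rank $r$, let $\xi$ be uniform
on $(0,1)$ and independent of $\epsilon$, and let $0<\alpha\le\infty$. The
event $\{\xi\le\phi(\epsilon,\Sigma,\alpha)\}$ has probability $\ha^{r/2}$,
and given this event, $\epsilon\sim\N(0,\ha\Sigma)$.
\end{lemma}
\begin{proof}
The cases $r=0$ and $\alpha=\infty$ are trivial. Otherwise write $\epsilon=Lw$
with $LL\T=\Sigma$ and $w$ standard Gaussian in $\mathbb R^r$, so that
$\epsilon\T\Sigma^\dagger\epsilon=|w|^2$. The density of $w$ times the
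probability of the event given $w$ is
\[
\frac{e^{-|w|^2/2}}{(2\pi)^{r/2}}\,e^{-|w|^2/(2\alpha)}
=\ha^{r/2}\,\frac{e^{-|w|^2/(2\ha)}}{(2\pi\ha)^{r/2}} .
\]
The last fraction is the density of $\N(0,\ha I)$.
\end{proof}

We can now prove the main theorem of \cite{source}.

\begin{theorem}[{\cite[Theorem~1]{source}}]\label{thm:mmse}
In the setting of Section~\ref{sec:setup}, for all $i\in\mathcal S$ and
$k\ge1$, the law of $x_i(k)$ given $\I(k)$ is Gaussian. With
$H:=h_i(P_i(k-1))$, its mean and covariance are
\begin{align}
\hat x_i(k)&=\begin{cases}
z_i(k),&\gamma_i(k)=1,\\
A_i\hat x_i(k-1),&\gamma_i(k)=0,
\end{cases}\label{eq:mean}\\
P_i(k)&=\begin{cases}
\OP_i,&\gamma_i(k)=1,\\
H,&\mu_i(k)=0,\\
(1-\ha_i(k))\OP_i+\ha_i(k)H,&\text{otherwise}.
\end{cases}\label{eq:cov}
\end{align}
The triggering covariance is
\begin{equation}\label{eq:sigma}
\Sigma_i(k)=h_i(P_i(k-1))-\OP_i .
\end{equation}
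\end{theorem}
\begin{proof}
Fix $i$ and drop this subscript. Let $\mathcal O$ be generated by the initial
states, noises and variables $\xi_j$ of all the other systems, at all times,
and put $\G(k):=\I(k)\vee\mathcal O$. We make two observations.

(a) $\G(k-1)$ determines $z_j(k)$ and $\eta_j(k)$ for all $j\ne i$, and hence
$\mu(k)$. So $\G(k)$ adds to $\G(k-1)$ only the pair
$(\gamma(k),\gamma(k)z(k))$.

(b) $\G(k)$ and $\epsilon(k)$ are determined by $y(0),\dots,y(k)$, by
$\xi(1),\dots,\xi(k)$ and by $\mathcal O$. The error $e(k)$ is independent of
this whole collection. Indeed, it is jointly Gaussian and uncorrelated with
the measurements, and the rest is independent of system $i$.

We show by induction that $x(k)\sim\N(\hat x(k),P(k))$ given $\G(k)$. This
holds at $k=0$, since $(x(0),z(0))$ is Gaussian and independent of
$\mathcal O$. Assume it at $k-1$.

\emph{Remove the local error.} The noise $\omega(k-1)$ is independent of
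$(\G(k-1),x(k-1))$. Hence, given $\G(k-1)$,
\begin{equation}\label{eq:split}
x(k)-A\hat x(k-1)=\epsilon(k)+e(k)
\end{equation}
has law $\N(0,H)$. By (b), the two summands are conditionally independent and
the second has law $\N(0,\OP)$. Dividing characteristic functions, we find
that $\epsilon(k)\sim\N(0,H-\OP)$ given $\G(k-1)$. Since $H$ is
$\I(k-1)$-measurable, \eqref{eq:sigma} follows.

\emph{Observe the channel.} We pass from $\G(k-1)$ to $\G(k)$ using (a). If
$\gamma(k)=1$, then $\epsilon(k)$ becomes known. If $\mu(k)=0$, nothing is
learned, and $\epsilon(k)$ keeps the law $\N(0,\Sigma(k))$. In the remaining
case $\alpha(k)>0$, and exactly the event in \eqref{eq:trigger} is learned. As
$\xi(k)$ is independent of $(\G(k-1),\epsilon(k))$, Lemma~\ref{lem:silence}
gives $\epsilon(k)$ the law $\N(0,\ha(k)\Sigma(k))$.

\emph{Add the local error back.} By (b), given $\G(k)$, the error $e(k)$ is
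still $\N(0,\OP)$ and independent of $\epsilon(k)$. So by \eqref{eq:split},
$x(k)$ is Gaussian given $\G(k)$. Its mean is the right side of
\eqref{eq:mean}. Its covariance in the three cases is $\OP$, $\OP+\Sigma(k)$
and $\OP+\ha(k)\Sigma(k)$, which is the right side of \eqref{eq:cov}. Both are
$\I(k)$-measurable, so by the tower property this is also the law of $x(k)$
given $\I(k)$. This proves \eqref{eq:mean} and \eqref{eq:cov} and closes the
induction.
\end{proof}

\begin{remark}
The information set displayed in \cite{source} lists only the packets of
$s_i$. The covariance formula, there as here, also requires knowledge of
$\mu_i(k)$ and $\alpha_i(k)$. If we condition only on the packets of $s_i$,
the arrival pattern and the announced queues and parameters, the law is
unchanged, because these data already determine
\eqref{eq:mean}--\eqref{eq:sigma}.
\end{remark}

The transmission probabilities (compare \cite[Theorem~2]{source}) come from
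the same proof. Put
\[
r_i(k):=\operatorname{rank}\Sigma_i(k),\qquad
\beta_i(k):=\ha_i(k)^{r_i(k)/2}.
\]

\begin{corollary}\label{cor:prob}
In the setting of Section~\ref{sec:setup}, $\Sigma_i(k)\ne0$. If the sensors
are labeled so that $q(k)=(s_1,\dots,s_n)$, then
\begin{align*}
\Pr\{\mu_i(k)=1\mid\I(k-1)\}&=\prod_{j<i}\beta_j(k),\\
\Pr\{\mu_i(k)=1,\gamma_i(k)=0\mid\I(k-1)\}&=\prod_{j\le i}\beta_j(k).
\end{align*}
\end{corollary}
\begin{proof}
By observation (b), $P_i(k-1)\ge\OP_i$. Take a complex vector $u\ne0$ with
$u^*A_i=\lambda u^*$ and $|\lambda|\ge1$. Then \eqref{eq:sigma} gives
$u^*\Sigma_i(k)u\ge u^*Q_iu>0$.

Given $\G(k-1)$, the value of $\mu_i(k)$ is known, and $\eta_i(k)=0$ has
probability $\beta_i(k)$. This is Lemma~\ref{lem:silence} if $\alpha_i(k)>0$,
and both numbers vanish if $\alpha_i(k)=0$. So the second probability in the
statement is $\beta_i(k)$ times the first. For $i<n$ it is also the first
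probability for $i+1$. Induction from $\mu_1(k)=1$ finishes the proof.
\end{proof}

\section{Parameter Design}\label{sec:design}
The greedy schedule chooses $q(k)$ and the $\alpha_i(k)$ to minimize
\[
J_{\rm greedy}(k):=\sum_{i\in\mathcal S}\E\big[\Tr[P_i(k)]\mid\I(k-1)\big].
\]
A queue is \emph{optimal} if it attains this minimum for some parameters. In
this section we fix $k$ and the past, and omit the argument $k$. As in
\cite[Theorem~4]{source}, we assume that all the ranks $r_i$ have a common
value $r$. Put
\[
m:=\frac r2,\qquad d_i:=\Tr[\Sigma_i],\qquad c_i:=\frac{m+1}{m}\,d_i .
\]
These numbers are positive by Corollary~\ref{cor:prob}.

\subsection{Optimal Parameters for a Given Queue}
Label the sensors in queue order. By Theorem~\ref{thm:mmse}, the trace of
$P_i$ falls short of that of $h_i(P_i(k-1))$ by $d_i$ if $s_i$ transmits, by
$(1-\ha_i)d_i$ if it declines a free channel, and by zero if it is blocked.
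Corollary~\ref{cor:prob} therefore gives
$J_{\rm greedy}=\sum_i\Tr[h_i(P_i(k-1))]-G$, with the gain
\begin{equation}\label{eq:gain}
G=\sum_{i=1}^n d_i\,(1-\ha_i^{m+1})\prod_{j<i}\ha_j^{m}.
\end{equation}
Equivalently, $G=G_1$, where $G_{n+1}=0$ and
$G_i=d_i(1-\ha_i^{m+1})+\ha_i^mG_{i+1}$. Since $\ha_i^m\ge0$ and $G_{i+1}$
involves only later parameters, we may maximize from the back of the queue.
For $c>0$ and $v\ge0$ define
\begin{equation}\label{eq:Fdef}
F_c(v):=\max_{0\le\rho\le1}
\Big\{\frac{mc}{m+1}(1-\rho^{m+1})+\rho^mv\Big\}.
\end{equation}
The expression in braces has derivative $m\rho^{m-1}(v-c\rho)$ for $\rho>0$,
so its unique maximizer is $\rho=\min\{1,v/c\}$. This vanishes at $v=0$, so
the constraint $\ha_n=0$ is met automatically. The best gain of the queue is
thus
\begin{equation}\label{eq:comp}
F_{c_1}\circ F_{c_2}\circ\dots\circ F_{c_n}(0).
\end{equation}

Substituting the maximizer, we get $F_c(v)=v$ for $v\ge c$, while for
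$0\le v\le c$,
\begin{equation}\label{eq:F}
F_c(v)=\frac{mc+v^{m+1}/c^m}{m+1},\qquad F_c'(v)=\Big(\frac vc\Big)^m .
\end{equation}
Hence $F_c(v)$ is continuous and strictly increasing in $v$. By
\eqref{eq:Fdef} it is nondecreasing in $c$. Moreover,
\begin{equation}\label{eq:between}
v<F_c(v)<c\qquad\text{for }0\le v<c,
\end{equation}
because $\rho=1$ yields $v$ but is not the maximizer, and because $F_c(c)=c$.

\subsection{Optimal Priority Queue}
The next lemma compares the two orders of a pair of neighbors.

\begin{lemma}\label{lem:swap}
Let $a>b>0$ and $v\ge0$. Then
\[
D(v):=F_a(F_b(v))-F_b(F_a(v))\ge0,
\]
with strict inequality if $v<b$.
\end{lemma}
\begin{proof}
If $F_a(v)\ge b$, then $D(v)=F_a(F_b(v))-F_a(v)$. Both claims follow, since
$F_b(v)\ge v$, strictly when $v<b$.

Otherwise $F_a(v)<b<F_a(b)$, so $F_a(w)=b$ for some $w\in(v,b)$, and $D(w)>0$
by the first case. For $u\in[v,w]$ we have $u\le F_b(u)\le F_a(u)\le b$, so
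\eqref{eq:F} and the chain rule give
\[
D'(u)=\Big(\frac{u}{ab}\Big)^m\big(F_b(u)^m-F_a(u)^m\big)\le0 .
\]
Therefore $D(v)\ge D(w)>0$.
\end{proof}

The first assertion below is \cite[Theorem~4]{source}.

\begin{theorem}\label{thm:queue}
In the setting of Section~\ref{sec:setup}, suppose that
$r_1(k)=\dots=r_n(k)$. A queue is optimal for the greedy schedule if and only
if the numbers
\[
d_i=\Tr\big[h_i(P_i(k-1))-\OP_i\big]
\]
are nonincreasing along it. For such a queue, labeled $(s_1,\dots,s_n)$, let
$V_{n+1}:=0$ and $V_i:=F_{c_i}(V_{i+1})$. Then the minimum is attained at
\begin{equation}\label{eq:alpha}
\alpha_i(k)=\frac{V_{i+1}}{c_i-V_{i+1}},
\end{equation}
which is positive and finite for $i<n$.
\end{theorem}
\begin{proof}
Call a queue sorted if the $d_i$, or equivalently the $c_i$, are nonincreasing
along it. All sorted queues have the same best gain \eqref{eq:comp}. In a
sorted queue, backward induction with \eqref{eq:between} gives
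\begin{equation}\label{eq:tail}
V_{i+1}<c_i\qquad(1\le i\le n),
\end{equation}
since $V_{n+1}=0<c_n$, and $V_{i+1}<c_i$ implies $V_i<c_i\le c_{i-1}$. Also
$V_{i+1}>0$ for $i<n$. The maximizers in \eqref{eq:Fdef} are then
$\ha_i=V_{i+1}/c_i$, which is \eqref{eq:alpha}.

Now take an unsorted queue, and sort it by repeatedly swapping two neighbors
whose values $c_i$ are in strictly increasing order. By Lemma~\ref{lem:swap}
and the monotonicity of the maps $F_c$, no swap decreases \eqref{eq:comp}. The
last swap produces a sorted queue, so by \eqref{eq:tail} it falls under the
strict case $v<b$ of the lemma. The maps in front of the pair are strictly
increasing, so this swap strictly increases \eqref{eq:comp}. Every unsorted
queue is thus strictly worse than the sorted ones.
\end{proof}

Since \eqref{eq:alpha} is finite, the theorem is unchanged if the value
$\alpha_i=\infty$ is disallowed.

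\begin{remark}\label{rem:stopping}
If $U$ is uniform on $(0,1)$, integration gives
$F_c(v)=\E\max\{cU^{1/m},v\}$. So \eqref{eq:comp} is the optimal stopping
value of independent rewards $c_iU_i^{1/m}$ inspected in queue order. For
$r=2$ the rewards are uniform on $[0,c_i]$, the case treated in \cite{hill},
and we claim no priority for Lemma~\ref{lem:swap} in that case. For general
reward distributions, finding the best order is NP-hard \cite{agrawal}. Our
problem is easy because $F_c'(v)$ is a power of $v/c$, so that both terms of
$D'$ carry the same factor $(u/(ab))^m$.
\end{remark}

\section{Example}
Consider one time step with three sensors, $r=2$ and $(d_1,d_2,d_3)=(3,2,1)$.
Then $c_i=2d_i$ and $F_c(v)=(c^2+v^2)/(2c)$ for $v\le c$. For the sorted queue
we find $V_3=1$ and $V_2=17/8$, so \eqref{eq:alpha} gives $\alpha_1=17/31$ and
$\alpha_2=1/3$. Table~\ref{tab:gain} lists \eqref{eq:comp} for all six queues.
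The ties show that a swap toward the sorted order need not be a strict
improvement. This is why the proof of Theorem~\ref{thm:queue} takes strictness
from the last swap.

\begin{table}[t]
\centering
\caption{Best gain of each queue for $r=2$ and $d=(3,2,1)$.}
\label{tab:gain}
\begin{tabular}{ll}
\toprule
Queue & Best gain\\
\midrule
$(s_1,s_2,s_3)$ & $2593/768\approx3.376$\\
$(s_1,s_3,s_2)$, $(s_3,s_1,s_2)$ & $10/3\approx3.333$\\
$(s_2,s_1,s_3)$ & $3673/1152\approx3.188$\\
$(s_2,s_3,s_1)$, $(s_3,s_2,s_1)$ & $25/8=3.125$\\
\bottomrule
\end{tabular}
\end{table}

The rank condition cannot be dropped. For unequal ranks, \eqref{eq:gain} holds
with $r_i/2$ in place of $m$ in the exponents of $\ha_i$. Take two sensors
with $d_1=d_2=1$, $r_1=1$ and $r_2=2$. Both queues are sorted, but the best
gain is $1+2/(3\sqrt3)\approx1.385$ with $s_1$ first and $5/4$ with $s_2$
first.

\section{Conclusion}
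We have given self-contained proofs of two theorems of \cite{source}. The MMSE
estimator follows from the independence of the local error and one Gaussian
identity. For triggering covariances of equal rank, the greedy queue rule
follows from one inequality between explicit scalar maps, and the same maps
give the optimal greedy parameters. We have not addressed the best queue for
unequal ranks or the infinite-horizon design.

\end{document}
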